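# The price of sparse communication in pairwise gossip for reactive power flow control

Claude

*Autonomous unpublished manuscript*

## Abstract

We considered the gossip algorithm of Bolognani and Zampieri for reactive power compensation, and asked how much it must slow down when its communication graph is barely connected. We worked in their quadratic loss model, with $N$ compensators updating in pairs, and with pairs drawn independently from an optimized distribution. First we showed that, when $N-1+s$ links can be placed freely, the unavoidable slowdown on the worst grid is of order $\log(2+N/(s+1))$. Links confined to the power lines can instead force a slowdown of order $N/(s+1)$. Then we showed that, for fixed $g$ and $s$, the slowdown can be kept bounded over all grids with $g$ independent loops if and only if $s\ge g$. We finally limited each compensator to $d$ partners, in place of limiting the links, and found a worst-case slowdown of order $(\log N/\log d)^2$ for $241\le d\le N$ (for $4\le d\le N$ on radial grids).

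## 1 Introduction

A distributed controller for a power network involves two graphs. The electrical one is given, while the communication graph has to be designed, and each of its links has a cost.

Bolognani and Zampieri [4] proposed an algorithm in which randomly triggered groups of compensators redistribute their reactive power so as to minimize losses. It converges as soon as the communication graph is connected. They observed that long-distance links tend to slow it down, and suggested that communication should imitate the electrical topology. In [5] they proved that cooperation among electrical neighbors is optimal on radial grids.

A spanning tree is thus enough for convergence. In this work we ask whether it is enough for *fast* convergence on an arbitrary grid, and what each additional link buys. We consider updates in pairs, and we call slowdown the loss of speed with respect to unrestricted communication, the triggering probabilities being optimized in both cases.

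Optimal probabilities have been studied for related algorithms, see for example [15]. For the choice of the graph, the best tools that we know come from spectral sparsification. With $N-1+s$ links and $1\le s\le N$, the theorem of [3] yields a slowdown $O((N/s)^2)$, and that of [13] yields $(N/s)\log N$ up to iterated logarithms (see also [11]). These constructions select edges of the given graph, and we will see that no such selection can guarantee better than order $N/(s+1)$. Trees also appear in the Laplacian solver of [10], but one step there shifts the potentials on a whole side of a cut, whereas here it changes two injections.

In Sections 2 and 3 we state the problem and turn it into a comparison between Laplacians. In Section 4 we show that the exact order of the worst-case slowdown is $\log(2+N/(s+1))$. On a uniform ring of compensators, for instance, the best communication tree needs order $N\log N$ steps per digit of accuracy, and a tree that follows the power lines needs at least order $N^2$.

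In Section 5 we show that a slowdown independent of $N$ can be guaranteed exactly when the communication graph is allowed as many loops as the grid. In Section 6 we limit the number of partners of each compensator, and in Section 7 we state what remains open.

## 2 Problem description

A *grid* is a finite connected graph whose edges, called *lines*, have positive resistances. Its number of *loops* $g$ is the number of lines outside a spanning tree, and it is *radial* if $g=0$. A set $\mathcal V$ of $N\ge2$ of its nodes hosts compensators. The number of other nodes is arbitrary.

For a pair $e=\{i,j\}$ of compensators, let $b_e=\mathbf 1_i-\mathbf 1_j$. A *weighting* $w$ gives each pair a weight $w_e\ge0$. Its *links* are the pairs of positive weight, and its Laplacian is $L_w=\sum_e w_eb_eb_e^T$.

The *energy* of a potential on the grid is the sum, over the lines, of the squared potential difference divided by the resistance. The least energy of an extension of $u\in\mathbb R^{\mathcal V}$ is $u^TLu$, where $L$ is the *Kron reduction* of the grid onto $\mathcal V$. We use the following standard facts [7, 12].

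- $L=L_c$ for some weighting $c$, and $\ker L$ is spanned by $\mathbf 1$.
- The effective resistance between $i$ and $j$ in the grid is $r_e=r(i,j)=b_e^TL^\sharp b_e$, where $\sharp$ denotes the pseudoinverse.
- $r$ is a metric, and it is at most the resistance of any connecting path. Hence $\sqrt r$ is a metric too.

Let $x\in\ker\mathbf 1^T$ be the deviation of the injected reactive powers from their optimal values. In the quadratic model, the excess losses are proportional to
$$V(x)=x^TL^\sharp x .$$
This model is derived in [4] for radial grids, and in [5] for general grids with a uniform inductance/resistance ratio. We take it as exact and impose no operating limits.

When the pair $e$ is triggered, it minimizes $V$ along $b_e$, so that
$$x(t+1)=F_ex(t),\qquad F_e=I-b_eb_e^TL^\sharp/r_e .$$
The pairs that may be triggered are the links of a communication graph $\mathcal H$ on $\mathcal V$.

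**Assumption 1.** *The triggered pairs are independent, with a common distribution $p$ on the links of $\mathcal H$ that the designer may choose.*

Following [4], let
$$R=\sup_{x(0)\in\ker\mathbf 1^T}\ \limsup_{t\to\infty}\ \mathbb E[V(x(t))]^{1/t},$$
and let $\beta$ be the largest eigenvalue of $\mathbb E[F_e]$ on $\ker\mathbf 1^T$.

**Lemma 2.** *Under Assumption 1, $\beta^2\le R\le\beta$.*

*Proof.* In the coordinates $y=(L^\sharp)^{1/2}x$ we have $V=\|y\|^2$, and $F_e$ becomes $I-P_e$, where
$$P_e=(L^\sharp)^{1/2}b_eb_e^T(L^\sharp)^{1/2}/r_e$$
is an orthogonal projection. Let $\bar P=\sum_ep_eP_e$. Then $\mathbb E\|(I-P_e)y\|^2=y^T(I-\bar P)y\le\beta\|y\|^2$, which gives the upper bound, due to [4]. The lower bound follows from $\mathbb E\|y(t)\|^2\ge\|(I-\bar P)^ty(0)\|^2$, with $y(0)$ an eigenvector for $\beta$. □

We define the *relaxation time* and the *slowdown* of $\mathcal H$ as
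$$\tau(\mathcal H)=\min_p\frac1{1-\beta},\qquad S(\mathcal H)=\frac{\tau(\mathcal H)}{N-1}.$$
Both are infinite if $\mathcal H$ is disconnected. By Lemma 2, the best value of $1/(1-R)$ lies between $\tau/2$ and $\tau$. Our bounds therefore describe the true rate, up to a factor of two.

Throughout, $C$ denotes an absolute constant that may change from line to line, and $\asymp$ denotes equality up to absolute constant factors.

## 3 Design problem reformulation

Define the *cost* of a weighting as
$$J(w)=\sum_ew_er_e=\operatorname{tr}(L^\sharp L_w).$$
We say that $w$ *dominates* $a$ if $L_w\succeq L_a$. By the trace formula, $L_w\preceq\kappa L_a$ implies $J(w)\le\kappa J(a)$.

**Proposition 3.** *$\tau(\mathcal H)$ is the least cost of a weighting that dominates $c$ and has all its links in $\mathcal H$.*

*Proof.* We have $1/(1-\beta)\le t$ if and only if $t\bar P\succeq I$ on $\ker\mathbf 1^T$. This means that the weighting $w_e=tp_e/r_e$, whose cost is $t$, satisfies $L_w\succeq L$. Conversely, every nonzero weighting has this form, with $p_e=w_er_e/J(w)$. □

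Since $J(c)=\operatorname{tr}(L^\sharp L)=N-1$, we always have $S\ge1$, with equality for the complete graph. This explains the normalization. The lower bound appears in [5], and the probabilities $c_er_e/(N-1)$ are the sampling probabilities of [16].

We need two tools. The first is the classical comparison by paths (see [6]), with a choice of lengths suited to $J$. A *walk* is a finite sequence of compensators. A step between the two nodes of a pair $e$ has *length* $\sqrt{r_e}$.

**Lemma 4.** *For each link $f$ of a weighting $a$, choose a walk of length $\Lambda_f$ joining its ends. Then some weighting $w$, whose links are steps of these walks, dominates $a$ and has cost $\sum_fa_f\Lambda_f^2$.*

*Proof.* By the Cauchy–Schwarz inequality,
$$(b_f^Tu)^2\le\Lambda_f\sum_e(b_e^Tu)^2/\sqrt{r_e},$$
where $e$ runs over the steps of the walk. Give each step the weight $a_f\Lambda_f/\sqrt{r_e}$ and sum over $f$. □

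**Theorem 5** (Th. 1.1 in [3], with parameter 4)**.** *For every weighting $a$ on $n$ nodes there is a weighting $w$, using at most $4(n-1)$ of its links, such that $L_a\preceq L_w\preceq9L_a$.*

## 4 Rate of convergence with few links

For a given grid and an integer $s\ge0$, let $S_s$ be the least slowdown of a communication graph with at most $N-1+s$ links.

### 4.1 Ring feeders

Consider $g$ rings that share one node $o$ and are otherwise disjoint. Ring $h$ consists of $n_h\ge n\ge4$ lines of unit resistance, and its other nodes are $(h,1),\dots,(h,n_h-1)$, in this order. Every node is a compensator, so $L$ is the Laplacian of the grid itself.

**Proposition 6.** *For this grid and $s<g$, every communication graph with at most $N-1+s$ links satisfies*
$$\tau(\mathcal H)\ge\tfrac1{24}(g-s)\,n\lfloor\log_4n\rfloor .$$

*Proof.* We may assume that $\mathcal H$ is connected, so that it has at most $s$ independent cycles. Let $w$ be a weighting on $\mathcal H$ that dominates $c$. Let $\ell_e=\ell(i,j)$ be the number of lines on a shortest path between $i$ and $j$. Within ring $h$ we have $r_e=\ell_e(1-\ell_e/n_h)$, and both $r$ and $\ell$ add across $o$. Hence $r_e\ge\ell_e/2$.

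Fix an integer $\lambda\ge1$ with $4\lambda^2\le n$, and let
$$W(\lambda)=\sum_ew_e\min(\ell_e,\lambda)^2 .$$
Call a link of $\mathcal H$ *short* if it joins $(h,y)$ to $(h,y')$ with $|y-y'|\le\lambda$. In that case $\ell_e=|y-y'|$. Call *blocks* the connected components of the graph of short links; in particular $\{o\}$ is a block. Let $K_h\ge2$ be the number of lines of ring $h$ whose ends are in different blocks. We test $L_w\succeq L$ on two families of potentials.

*Many blocks are expensive.* Let $\phi_i=\min(\ell(i,o),\lambda)$. Give the blocks independent uniform signs, and let $u_i$ be $\phi_i$ times the sign of the block of $i$.

For a link inside a block, $|b_e^Tu|=|\phi_i-\phi_j|\le\min(\ell_e,\lambda)$. For a link between blocks, $\mathbb E(b_e^Tu)^2=\phi_i^2+\phi_j^2$. Such a link is not short, so either $\ell_e>\lambda$ or a shortest path between its ends contains $o$. In both cases $\phi_i,\phi_j\le\min(\ell_e,\lambda)$. Therefore $\mathbb E[u^TL_wu]\le2W(\lambda)$.

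At most $2\lambda$ lines of each ring have an end where $\phi<\lambda$. Every other line between blocks contributes $2\lambda^2$ to $\mathbb E[u^TLu]$. It follows that
$$W(\lambda)\ge\lambda^2\sum_h\max(K_h-2\lambda,0).\tag{1}$$

*Few blocks are expensive.* Given $\alpha\in\mathbb R^g$, we look for a potential $u$ such that
$$u_{(h,y')}-u_{(h,y)}=\alpha_h(y'-y)$$
on every short link, and whose difference is zero on every other link of $\mathcal H$. It exists if and only if the prescribed differences sum to zero around the cycles of $\mathcal H$. These are at most $s$ linear conditions, so they hold on a subspace $\mathcal A$ of dimension at least $g-s$.

For $\alpha\in\mathcal A$, the quantity $u_{(h,y)}-\alpha_hy$ is constant on each block of ring $h$. Going once around this ring, $u$ thus changes by $\alpha_h$ on each of $n_h-K_h$ lines. The changes on the remaining $K_h$ lines sum to $-\alpha_h(n_h-K_h)$. By the Cauchy–Schwarz inequality, the energy in the ring is at least
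$$\alpha_h^2\Big(n_h-K_h+\frac{(n_h-K_h)^2}{K_h}\Big)=\alpha_h^2\Big(\frac{n_h^2}{K_h}-n_h\Big).$$

Let $\alpha$ run over an orthonormal basis of $\mathcal A$, and let $\mu_h$ be the sum of the values $\alpha_h^2$. Then $0\le\mu_h\le1$ and $\sum_h\mu_h\ge g-s$. In the sum of the quantities $u^TL_wu$, a short link of ring $h$ contributes $\mu_hw_e\ell_e^2$, and the other links contribute nothing. Hence
$$W(\lambda)\ge\sum_h\mu_h\Big(\frac{n_h^2}{K_h}-n_h\Big).\tag{2}$$

*Summing over scales.* Add (1) and (2), and use $\mu_h\le1$ and $n_h^2/K_h+\lambda^2K_h\ge2n_h\lambda$. We obtain
$$2W(\lambda)\ge\sum_h\mu_h\,(2n_h\lambda-n_h-2\lambda^3)\ge(g-s)\,n\lambda/2 .$$
This applies to the $\lfloor\log_4n\rfloor$ values $\lambda=1,2,4,\dots$ with $4\lambda^2\le n$. If $2^m\le\ell<2^{m+1}$, then
$$\sum_{k\ge0}2^{-k}\min(\ell,2^k)^2\le2^{m+1}+\ell^2/2^m\le3\ell .$$
Consequently
$$6J(w)\ge\sum_\lambda W(\lambda)/\lambda\ge\tfrac14(g-s)\,n\lfloor\log_4n\rfloor ,$$
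and Proposition 3 concludes the proof. □

If $N\ge4g$, we can distribute the $N-1$ nodes other than $o$ as evenly as possible among the rings, and take $n=\lceil N/g\rceil$. For $s<g$, the resulting grid has
$$S_s\ge\frac{g-s}{24g}\Big\lfloor\log_4\frac Ng\Big\rfloor .\tag{3}$$

Matters are much worse if every link must be a line. A connected $\mathcal H$ then misses exactly one line in each of at least $g-s$ rings. On such a ring, take the potential that grows by one along each remaining line, in a fixed direction, and is constant on the other rings. It jumps by $n_h-1$ across the missing line, so the weights in the ring sum to at least $(n-1)^2$. Hence
$$\tau(\mathcal H)\ge(g-s)(n-1)^2/2 .$$
For $g=2s+1$ and $N\ge 4g$, this is a slowdown of order at least $N/(s+1)$.

### 4.2 General case

We now match (3) on every grid. The construction is the random hierarchy of Fakcharoenphol, Rao and Talwar [8], applied to the resistance metric and stopped as soon as it meets a random set of hubs. Stopping at the scale of a few nearest neighbors is in the spirit of the local embeddings of [1]. The outcome is a forest attached to a sparse core, like the $j$-trees of [14].

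**Proposition 7.** *Let $a$ be a weighting on a set $U$ of $n$ compensators, and let $s\ge0$ be an integer. There is a weighting $w$ on $U$ that dominates $a$, has at most $n-1+s$ links, and satisfies*
$$J(w)\le C\log\Big(2+\frac n{s+1}\Big)J(a).$$

*Proof.* Let $k=\min(n,\lfloor s/3\rfloor+1)$. Order $U$ uniformly at random, and call its first $k$ nodes *hubs*. Let $B(i,t)=\{z\in U:r(i,z)\le t\}$. The *label* of $i$ at radius $t$ is the symbol $*$ if $B(i,t)$ contains a hub, and the first node of $B(i,t)$ otherwise.

Draw $\theta$ uniformly in $[0,1]$, independently of the order. For $m\in\mathbb Z$, *level* $m$ refers to the radius $t_m=4^{m+\theta}$.

*The forest.* For a hub $i$, set $\pi_m(i)=i$ for all $m$. For any other node, let $m(i)$ be the lowest level at which its label is $*$, and proceed as follows.

- For $m<m(i)$, let $\pi_m(i)$ be the first node whose labels agree with those of $i$ at all levels $\ge m$.
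- For $m\ge m(i)$, let $\pi_m(i)$ be the hub nearest to $\pi_{m(i)-1}(i)$, with ties broken by the order.

Then $\pi_m(i)=i$ for all sufficiently low $m$, and
$$r(\pi_{m-1}(i),\pi_m(i))\le2t_m.\tag{4}$$
Indeed, for $m<m(i)$ both nodes are within $t_m$ of their common label at level $m$. For $m=m(i)$ the first node has label $*$, and so has a hub within $t_m$. For $m>m(i)$ the two nodes coincide.

Suppose that $j=\pi_{m-1}(i)\ne\pi_m(i)$. Then $j$ is not a hub, $\pi_{m'}(j)=j$ for all $m'<m$, and $\pi_m(j)=\pi_m(i)$. The step from $\pi_{m-1}(i)$ to $\pi_m(i)$ is thus the first move in the sequence of $j$. Altogether these steps use at most $n-k$ pairs, which we call forest links.

*The walks.* Let $f=\{i,j\}$. If both ends are hubs, use $f$ itself and set $T_f=0$. Otherwise let $m$ be the highest level at which their labels differ, and set $T_f=t_m$.

Follow the forest links from $i$ to $\pi_{m+1}(i)$, and from $j$ to $\pi_{m+1}(j)$. By (4), each of these walks has length at most $\sum_{m'\le m+1}\sqrt{2t_{m'}}=\sqrt{32T_f}$. Their endpoints either coincide or are two hubs. In the latter case join them by one step, whose length is at most $\sqrt{r_f}+2\sqrt{32T_f}$ by the triangle inequality. In all cases
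$$\Lambda_f^2\le2r_f+1024\,T_f .\tag{5}$$

*The expected cost.* Bound $T_f$ by the sum of $t_m$ over all levels at which the two labels differ. Averaging over $\theta$ gives
$$\mathbb E[T_f]\le\frac1{\ln4}\int_0^\infty\mathbb P[\text{the labels of $i$ and $j$ differ at radius }t]\,dt .$$

If exactly one label is $*$, then $t$ lies between the distances of $i$ and of $j$ from the set of hubs. This interval has length at most $r_f$.

Suppose instead that the labels differ and neither is $*$. List the nodes as $z_1,\dots,z_n$ by nondecreasing distance from $\{i,j\}$, independently of the random order. Let $z_h$ be the node of $B(i,t)\cup B(j,t)$ that comes first in the random order. It belongs to only one of the balls, since otherwise the labels would agree. So $t$ lies between $r(i,z_h)$ and $r(j,z_h)$, a fixed interval of length at most $r_f$.

Moreover $z_1,\dots,z_h$ all belong to the union. Hence none of them is a hub, and $z_h$ comes first among them. This event has probability at most $(1-k/n)^h/h$. Summing the two cases,
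$$\mathbb E[T_f]\le\frac{r_f}{\ln4}\Big(1+\sum_{h\ge1}\frac{(1-k/n)^h}h\Big)=\frac{r_f}{\ln4}\Big(1+\ln\frac nk\Big).$$

By (5) and Lemma 4, some outcome yields a weighting that dominates $a$, costs at most $C(1+\ln(n/k))J(a)$, and uses only forest links and pairs of hubs. Apply Theorem 5 to its part on the hubs. Domination is preserved, the cost grows by a factor of at most 9, and at most $n-k+4(k-1)\le n-1+s$ links remain. Since $k\ge\min(n,(s+1)/3)$, the claim follows. □

We can now state the main result.

**Theorem 8.** *Under Assumption 1, for all $N\ge2$ and $s\ge0$,*
$$\sup S_s\asymp\log\Big(2+\frac N{s+1}\Big),$$
*where the supremum is over all grids with $N$ compensators.*

*Proof.* The upper bound follows from Proposition 7 with $a=c$ and from Proposition 3. For the lower bound let $g=2s+1$. If $N\ge4g$, then (3) gives a grid with $S_s\ge\frac1{48}\lfloor\log_4(N/g)\rfloor$. Otherwise $N/(s+1)<8$, and $S_s\ge1$ suffices. □

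## 5 The role of the loops

Theorem 8 is a worst case over all grids. We now take the number of loops into account, still allowing any number of nodes without a compensator.

### 5.1 Radial case

The Kron reduction of a tree may be a complete graph, so it is not evident that a radial grid has a good communication tree. We use the halfway cuts by which Gupta [9] removes Steiner points from tree metrics, and show that they control energy as well as distance.

**Lemma 9.** *Let $U$ be a set of $n\ge2$ nodes of a radial grid. There is a weighting $w$ on $U$ with $n-1$ links and $\sum_ew_er_e\le16(n-1)$, such that every $u\in\mathbb R^U$ has an extension of energy at most $u^TL_wu$.*

*Proof.* Discard the branches that contain no node of $U$, extending $u$ to them by a constant. Split what remains at the internal nodes that belong to $U$. Energy, cost and the number $n-1$ all add over the pieces, so we may assume that $U$ is exactly the set of leaves.

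View each line as a segment whose length is its resistance. The energy of a piecewise linear potential is then at most $\int(u')^2$. Root the tree at some $i_0\in U$, and from now on call leaves the other $n-1$ nodes of $U$. For a point $y$, let $D(y)$ be its distance from the nearest leaf below it.

We define a family of points, called *stages*, beginning with $i_0$. Each stage $y$ chooses a nearest leaf $i(y)$ below it. Let $m_y$ be the number of points below $y$ at distance $D(y)/2$. If at least two leaves lie below $y$, these points are the successor stages of $y$. Otherwise $y$ is *final*, and $m_y=1$.

Every successor $y'$ has $D(y')\ge D(y)/2$. Equality holds for the successor on the way to $i(y)$, and we let it choose $i(y)$ again. At a stage that is not final, $D(y)$ is at least the smallest line resistance, so there are finitely many stages. There is one final stage per leaf, whence $\sum_y(m_y-1)=n-2$.

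Let $i^-(y)$ be the leaf chosen by the predecessor of $y$, with $i^-(i_0)=i_0$. Call $y$ *new* if $i(y)\ne i^-(y)$. Each leaf is chosen by exactly one new stage. For each new stage, link $i^-(y)$ to $i(y)$ with weight $2m_y/D(y)$.

If $y^-$ is the predecessor of $y$, the resistance of this link is at most
$$D(y^-)+D(y^-)/2+D(y)\le4D(y).$$
For the first stage it equals $D(y)$. The total cost is therefore at most
$$8\sum_{y\text{ new}}m_y\le8\big((n-1)+(n-2)\big).$$

It remains to extend $u$. On the region below $y$ and within distance $D(y)/2$ of it, interpolate from $u_{i^-(y)}$ to $u_{i(y)}$, linearly in the distance from $y$. Beyond the region of a final stage, keep the potential constant. These definitions agree where regions meet. The region of $y$ has total length at most $m_yD(y)/2$, so its energy is at most
$$\frac{2m_y}{D(y)}\big(u_{i(y)}-u_{i^-(y)}\big)^2 .$$
These terms sum to $u^TL_wu$. □

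### 5.2 Meshed case

**Theorem 10.** *Under Assumption 1, every radial grid has $S_0\le16$, and every grid with $g$ loops has*
$$S_s\le C\log\Big(2+\frac g{s-g+1}\Big)\qquad\text{for all }s\ge g .$$
*For fixed $g$ and $s$, the quantity $S_s$ is bounded over all grids with $g$ loops if and only if $s\ge g$.*

*Proof.* The radial bound follows from Lemma 9 and Proposition 3. Unboundedness for $s<g$ follows from (3) as $N\to\infty$. If $s\ge g\ge N$, Theorem 8 gives $S_s\le C$. It remains to consider $1\le g<N$ and $s\ge g$.

*Opening the loops.* Fix a spanning tree of the grid, and insert an auxiliary node in the middle of each of the other $g$ lines. Let $Z$ be the set of these nodes, which we treat temporarily as compensators. Cutting the grid at $Z$ gives a tree with two copies of each auxiliary node.

Apply Lemma 9 to $\mathcal V$ together with these $2g$ copies, and then identify the copies. We obtain a weighting on $\mathcal V\cup Z$, with at most $N+2g-1$ links, that dominates the Kron reduction of the grid onto $\mathcal V\cup Z$. Its cost is at most $16(N+2g)\le48N$, because effective resistances in the grid are at most the path resistances in the tree.

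*One attachment per auxiliary node.* If $z\in Z$ is linked to some nodes of $\mathcal V$, let $\nu(z)$ be the nearest of them. Replace each other link $\{z,i\}$ with $i\in\mathcal V$ by the walk $z,\nu(z),i$. Its squared length is at most $(1+\sqrt2)^2r(z,i)$.

By Lemma 4 we keep domination, at a cost of at most $288N$. The number of links does not grow, and each auxiliary node is now linked to at most one node of $\mathcal V$.

*Removing the auxiliary nodes.* Let $Q$ be a connected component of the graph induced by the links on $Z$, and let $U_Q$ be the set of nodes of $\mathcal V$ linked to it. The whole weighting is connected, so $1\le|U_Q|\le|Q|$. The links that touch $Q$ form a connected graph on $Q\cup U_Q$, and hence number at least $|Q|+|U_Q|-1$.

Replace this graph by its Kron reduction onto $U_Q$. This does not increase the quadratic form, and so does not increase the cost. Doing it for every $Q$ amounts to minimizing over the potentials on $Z$, so the resulting weighting dominates $c$.

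Let $\varepsilon=(s-g+1)/g$. To the reduced weighting on each $U_Q$, apply Proposition 7 with
$$s_Q=\lceil\varepsilon|U_Q|\rceil-1<\varepsilon|Q|$$
extra links. The cost grows by a factor of at most $C\log(2+1/\varepsilon)$. The final number of links is at most
$$N+2g-1-\sum_Q|Q|+\sum_Qs_Q<N+g-1+\varepsilon g=N+s .$$
Being an integer, it is at most $N-1+s$. □

## 6 Rate of convergence with few partners

The graphs built so far may contain nodes of very high degree. For a given grid, let $S^{(d)}$ be the least slowdown of a communication graph of maximum degree at most $d$.

Call a weighting *$A$-assignable* if each link can be assigned to one of its ends, called its *owner*, so that no node owns more than $A$ links. A tree is 1-assignable.

**Lemma 11.** *On every grid, $c$ is dominated by an 80-assignable weighting of cost at most $90N$.*

*Proof.* Start from $U_0=\mathcal V$ and $a^0=c$. Given $a^m$ on $U_m$, let $w^m$ be the weighting provided by Theorem 5. Let $U_{m+1}$ be the set of nodes with more than 80 links in $w^m$. The degrees sum to at most $8|U_m|$, so $|U_{m+1}|\le|U_m|/10$.

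Let $a^{m+1}$ be the restriction of $w^m$ to the pairs inside $U_{m+1}$. Keep the other links of $w^m$, assigning each to an end in $U_m\setminus U_{m+1}$. Stop when no nodes remain. The links that were kept form an 80-assignable weighting that dominates $c$.

By induction $L_{w^m}\preceq9^{m+1}L$, and $L_{w^m}$ has rank at most $|U_m|$. Hence $J(w^m)=\operatorname{tr}(L^\sharp L_{w^m})\le9^{m+1}10^{-m}N$. These bounds sum to $90N$. □

We next replace stars by shallow trees, as is done in demand-aware network design [2].

**Lemma 12.** *Let $k\ge2$ be an integer. Every $A$-assignable weighting $a$ is dominated by a weighting with no more links, with maximum degree at most $1+A(k+1)$, and with cost at most $2(2+\log_kN)^2J(a)$.*

*Proof.* For each node $z$, list the other nodes that own a link to $z$ as $i_1,i_2,\dots$, by nondecreasing resistance from $z$. Place them in this order, level by level, in a $k$-ary tree, and join its root $i_1$ to $z$. Use these links in place of the links $\{z,i_h\}$.

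The walk from $i_h$ to $z$ has at most $2+\log_kN$ steps, and its intermediate nodes come earlier in the list. Each step therefore has resistance at most $2r(z,i_h)$, and Lemma 4 gives the bound on the cost. Each node has at most one link to the root of its own list, and at most $k+1$ links in each of the at most $A$ lists in which it appears. □

**Theorem 13.** *Under Assumption 1, for $241\le d\le N$,*
$$\sup S^{(d)}\asymp\Big(\frac{\log N}{\log d}\Big)^2,$$
*where the supremum is over all grids with $N$ compensators. Over radial grids the same holds for $4\le d\le N$, and the upper bound is achieved by a communication tree.*

*Proof.* For general grids, apply Lemmas 11 and 12 with $k=\lfloor(d-1)/80\rfloor-1\ge2$. For radial grids, apply Lemmas 9 and 12 with $A=1$ and $k=d-2$; the result is connected and has at most $N-1$ links. In both cases $\log k\asymp\log d$, which proves the upper bounds.

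For the lower bound, take a star with unit lines and a compensator at every node, so that $r_e\ge1$ for all pairs. Let $\mathcal H$ be connected with maximum degree at most $d$, and let $u_i$ be the distance in $\mathcal H$ from the center of the star to $i$. Every weighting $w$ on $\mathcal H$ that dominates $c$ satisfies
$$J(w)\ge\sum_ew_e\ge u^TL_wu\ge u^TLu=\sum_iu_i^2 .$$

For $D\ge0$, at most $2d^D$ nodes have $u_i\le D$. Taking $D=\log_d(N/4)\ge\log_dN-1$, we obtain
$$S(\mathcal H)\ge\max\Big(1,\tfrac12(\log_dN-1)^2\Big)\ge\tfrac18(\log_dN)^2 .$$
□

## 7 Conclusion

In the quadratic model, pairwise gossip on a well chosen communication tree is within a factor $O(\log N)$ of the best speed on every grid, and a single ring shows that this factor is necessary. Theorem 8 describes how the factor decreases as links are added.

These results also qualify the suggestion of [4] that communication should imitate the grid. For a fixed number of loops, allowing as many loops in the communication graph is necessary and sufficient to guarantee a bounded slowdown. With fewer loops, long-distance links can be essential: on a ring they reduce the slowdown from linear to logarithmic.

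We have not determined the worst case when links and partners are limited together. For communication trees of degree at most $d$ on general grids, with $4\le d\le N$, Proposition 7 and Lemma 12 give the product of $\log N$ and $(\log_dN)^2$, while our lower bounds give only their sum. Moreover, our graphs are designed offline from full knowledge of the grid, the constants are not optimized, and the lower bounds do not cover deterministic or state-dependent triggering.
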